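\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Prob}{\mathrm{Pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Sampling for Nonsymmetric Determinantal Point Processes\\ in Time Depending Only on the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonsymmetric determinantal point process (NDPP) is a distribution on the subsets of $M$ items that can express both attraction and repulsion. The known exact sampler with runtime sublinear in $M$ may need a number of rejections exponential in the kernel rank $d$. Known approximate samplers pay either a power of $M$, or a power of $d$ and a condition number. We remove all of these dependencies. For every kernel with positive semidefinite symmetric part, we draw exact samples in expected time $O(k^\omega\log^2k)$ after polynomial-time preprocessing, where $k$ is the expected sample size and $\omega$ is the matrix multiplication exponent. For low-rank kernels, preprocessing nearly linear in $M$ gives expected time $O(\min\{kd^2,d^\omega\log^2d\})$, with no orthogonality constraint. Exact fixed-size samples cost a further factor of $O(\sqrt k)$. The main tool is an inequality showing that an NDPP, once padded with independent noise, can be grown inside a small branching process.
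\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) weight each subset of $M$ items by a principal minor of a kernel matrix \citep{kt12}. With a symmetric kernel, items can only repel one another. Nonsymmetric DPPs (NDPPs) also allow attraction, and they can be learned at scale from a factorization of rank $d\ll M$ \citep{g19,g21}. The first exact NDPP sampler with runtime sublinear in $M$ is due to \citet{han22a}. It draws from a symmetric DPP that dominates the target, and then accepts or rejects. Under an orthogonality constraint on the kernel, the expected number of rounds is
\[
U=\prod_{j=1}^{d/4}\Big(1+\frac{2\sigma_j}{1+\sigma_j^2}\Big),
\]
where $\pm\mathrm{i}\sigma_j$ are the nonzero eigenvalues of the skew-symmetric part. This can equal $2^{d/4}$. With $\sigma_j=d^{-1/2}$ it is still $e^{\Theta(\sqrt d)}$, although the skew-symmetric part then contributes less than one item on average.

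Later work avoids the exponential factor by giving up exactness. The Markov chain Monte Carlo (MCMC) sampler of \citet{han22b} is polynomial in $d$ and in a condition number of the kernel. For samples of size $k$ and kernels of any rank, domain sparsification \citep{advy22} reduces the ground set to $M^{1/2}\,\mathrm{poly}(k)$ items, with the exponent obtained by \citet{anari26}. Much more is known for symmetric kernels, where \citet{alv22} produce approximate size-$k$ samples in time $\Ot(k^\omega)$ after preprocessing. That is roughly the cost of one $k$-by-$k$ determinant. We show that NDPPs can be sampled exactly at this cost. Table~\ref{tab} compares the bounds, and our contributions are the following.

\begin{itemize}
\item A constant number of rejections (Section~\ref{sec:rej}): We replace the symmetric proposal by a resolvent of the kernel. Two rounds then suffice on average, and the proposal is the final state of a birth process with explicit rates.
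\item Sampling time independent of $M$ and $d$ (Section~\ref{sec:fast}): We dominate these rates by those of a branching process. This gives our main result, Theorem~\ref{thm:main}, an exact $O(k^\omega\log^2k)$ sampler for kernels of any rank. In its low-rank version, a complete sample costs no more, up to logarithmic factors, than one of the $U$ rounds of \citet{han22a}.
\item Fixed-size sampling (Section~\ref{sec:fixed}): We reduce exact sampling of size-$k$ subsets to $O(\sqrt k)$ unconstrained samples. The reduction overcomes a parity obstruction that symmetric kernels do not have.
\end{itemize}

\begin{table}[t]
\caption{NDPP samplers. Here $k$ is the expected sample size, $\hat k$ is the size of a proposal of \citet{han22a}, and $\nu\le\sqrt{kd}$ is the nuclear norm of the marginal kernel. For MCMC, $t$ is the number of steps and $\kappa$ is a condition number. All rows except MCMC are exact. Memory refers to the preprocessed data.}
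\label{tab}
\medskip
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Algorithm & Preprocessing & Time per sample & Memory\\
\midrule
Cholesky-based \citep{han22a} & -- & $O(Md^2)$ & $O(Md)$\\
Rejection \citep{han22a} & $O(Md^2)$ & $O((\hat k^3\log M+\hat k^4+d)\,U)$ & $O(Md^2)$\\
MCMC \citep{han22b} & $O(Md^2)$ & $O(t(1+\kappa)^2(d^2\log M+d^3))$ & $O(Md^2)$\\
\midrule
Theorem~\ref{thm:main}(a), any rank & $\Ot(M^\omega)$ & $O(k^\omega\log^2k)$ & $\Ot(M^2)$\\
Theorem~\ref{thm:main}(b) & $\Ot(Md^2)$ & $O(d(1+\nu)^2)$ & $\Ot(Md)$\\
Theorem~\ref{thm:main}(c) & $O(Md^2)$ & $O(d^\omega\log^2d)$ & $O(Md)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\textbf{Notation.} The ground set is $[M]=\{1,\dots,M\}$. The submatrix of $A$ with rows $S$ and columns $T$ is $A_{S,T}$, and $A_S=A_{S,S}$. The empty determinant is $1$. We write $T+i$ and $T-i$ for adding and removing an item. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\Ot$ hides powers of $\log M$.

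\textbf{Kernels.} We call $L\in\R^{M\times M}$ positive semidefinite (PSD) if $x^\top Lx\ge0$ for all real $x$, whether or not $L$ is symmetric. Its principal minors are then nonnegative \citep{g19}, and the NDPP with kernel $L$ is
\[
\Prob_L(Y)=\frac{\det(L_Y)}{\det(I+L)},\qquad Y\subseteq[M].
\]
The marginal kernel $K=L(I+L)^{-1}$ satisfies $\Prob_L(T\subseteq Y)=\det(K_T)$, so $\E|Y|=\tr K$. Except when discussing fixed-size sampling, we set
\[
k=\max\{2,\tr K\},\qquad \nu=\|K\|_*.
\]
A \emph{low-rank} kernel is given as $L=ZXZ^\top$ with $Z\in\R^{M\times d}$ and $2\le d\le M$. After a QR decomposition, which takes $O(Md^2)$ time, we may assume $Z^\top Z=I$. The kernels $VV^\top+B(D-D^\top)B^\top$ of \citet{g21} and \citet{han22a} are PSD and have this form, where $d$ is the total number of columns of $V$ and $B$.

\textbf{Computational model.} Like earlier exact samplers, ours uses exact real arithmetic. Uniform and exponential variates have unit cost, and alias tables give constant-time draws from precomputed distributions \citep{dev86}. Spectral decompositions are charged cubic time. They occur only in the preprocessing for Theorems~\ref{thm:main}(b) and~\ref{thm:fixed}. We fix any $\omega\in(2,3)$ such that $n$-by-$n$ products, and hence inverses and determinants, take $O(n^\omega)$ time. For example, $\omega=2.38$ is admissible.

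\textbf{Basic inequalities.} We will often use the following elementary facts, proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $K$ be the marginal kernel of a PSD matrix $L$, and let $Y\sim\Prob_L$.
\begin{enumerate}
\item[(i)] $K$ is PSD, $\|K\|\le1$ and $\|I-2K\|\le1$. Both $\sum_jK_{ij}^2$ and $\sum_jK_{ji}^2$ are at most $K_{ii}$.
\item[(ii)] $|(K^a)_{ii}|\le K_{ii}$ for every integer $a\ge1$.
\item[(iii)] $\mathrm{Var}|Y|\le2\tr K$ and $\E|Y|^4=O((1+\tr K)^4)$.
\end{enumerate}
\end{lemma}

In particular, a low-rank kernel has $\tr K\le\nu\le\sqrt d\,\|K\|_F\le\sqrt{kd}$.

\textbf{Intuition.} Suppose $L$ is a direct sum of $2$-by-$2$ skew-symmetric blocks with small entries. Every sample is then a union of pairs. Independent draws of single items need about $\sqrt M$ attempts to hit both members of any pair. A faster method must let each item nominate its own partners. Lemma~\ref{lem:basic}(i) suggests a rule: if $j$ nominates $i$ at rate $K_{ij}^2/K_{jj}$, then $j$ makes at most one nomination per unit time on average. We will show that such nominations account for all the attraction in the process, including the joint effect of many items.

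\subsection{Related Work}

\textbf{Nonsymmetric sampling.} \citet{poulson20} samples any DPP by Gaussian elimination on its marginal kernel. We use his algorithm on a small set in our last step. \citet{aasv21} prove rapid mixing of the pair-exchange chain that \citet{han22b} accelerate. \citet{advy22} point out the birthday obstruction described above. They conjecture that higher-order marginals allow sparsification to $\mathrm{poly}(k)$ items for all fractionally log-concave distributions. Our use of pairwise information follows that suggestion, but we rely on determinants and do not settle their conjecture.

\textbf{Symmetric sampling.} Drawing a small superset and then downsampling is the intermediate sampling method of \citet{der19} and \citet{dcv19}. That a DPP with added Bernoulli noise is again a DPP appears in \citet{bor08} and \citet{dlm20}. \citet{lgd20} sample DPPs by thinning a Bernoulli process. \citet{dcmw19} and \citet{bta23} sample projection DPPs exactly by thinning leverage score proposals, in time $O(k^3\log k)$ per sample. Theorem~\ref{thm:main}(c) uses the same proposals.

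\textbf{Probabilistic tools.} Our birth process reveals the elements of a random set at independent times. Up to a time change, this is the negative-fields localization of \citet{ce22}, and it is analogous to the Poisson construction of \citet{kl19}. We also use thinning \citep{ogata81}, the cluster representation of self-exciting processes \citep{ho74}, and the series method for exact comparisons \citep{dev86}. The main new ingredients are the rate bound of Theorem~\ref{thm:rates} and the batched evaluation of time-dependent rates in Section~\ref{sec:thin}.

\section{Constant-round Rejection Sampling}\label{sec:rej}

In this section $H$ is any PSD kernel. Later it will be $L$ or a padded version of $L$.

\subsection{A Resolvent Proposal}

For $u>0$ let $G_u=H(I+uH)^{-1}$. Then $uG_u$ is the marginal kernel of $uH$, so $G_u$ is PSD. Writing $\Prob_{uH}(T\subseteq Y)$ in two ways gives
\begin{equation}\label{eq:f}
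f_T(u):=\sum_{S\supseteq T}u^{|S\setminus T|}\det(H_S)=\det(I+uH)\det((G_u)_T).
\end{equation}
Our proposal is the NDPP with kernel $G_\eps$, for a small $\eps$.

\begin{theorem}\label{thm:rej}
Let $0<\eps<1$. Then $\det(H_T)\le\det(I+\eps H)\det((G_\eps)_T)$ for all $T\subseteq[M]$. Drawing $T\sim\Prob_{G_\eps}$ and accepting with probability $\det(H_T)/f_T(\eps)$ yields a sample from $\Prob_H$, and the expected number of rounds is
\[
\det(I+\eps G_1)\le(1-\eps)^{-\tr G_1}.
\]
\end{theorem}

\noindent\emph{Proof sketch}: The first inequality says that $f_T(0)\le f_T(\eps)$. The second follows by expanding $\log\det$ and using Lemma~\ref{lem:basic}(ii). See Appendix~\ref{app:rej}.
\medskip

We will always have $\tr G_1\le2k$. From now on we fix
\[
J=\lceil\log_2(4k+1)\rceil,\qquad \eps=\frac1{2^J-1}\le\frac1{4k}\le\frac18.
\]
Since $(1-\eps)^{2k}\ge1-2k\eps\ge1/2$, the expected number of rounds is at most $2$.

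\subsection{The Proposal as a Birth Process}

The polynomial $f_T$ has nonnegative coefficients, so it is either zero or positive on $(0,\infty)$. In the second case we call $T$ \emph{feasible}. Subsets of feasible sets are feasible. For feasible $T$ and $i\notin T$, define
\begin{equation}\label{eq:r}
r_i(T,u)=\frac{f_{T+i}(u)}{f_T(u)}=(G_u)_{ii}-(G_u)_{i,T}\,((G_u)_T)^{-1}(G_u)_{T,i}.
\end{equation}
For $i\in T$ let $r_i(T,u)=0$, which agrees with the last expression.

\begin{prop}\label{prop:birth}
Let a clock $u$ decrease at unit speed from $1+\eps$ to $\eps$. Start from $T=\emptyset$ and add each item $i$ at rate $r_i(T,u)$. The final set has law $\Prob_{G_\eps}$.
\end{prop}

The proof is in Appendix~\ref{app:birth}. It remains to simulate this process without computing all $M$ rates.

\section{Branching-based Sampling}\label{sec:fast}

\subsection{Padding the Kernel}

The inverse in \eqref{eq:r} can be arbitrarily ill-conditioned. We control it by adding about $k$ independent items to the sample and removing them afterwards.

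Let $p_i=K_{ii}$ and $P=\diag(p_1,\dots,p_M)$. Each $p_i$ is less than $1$ because $\Prob_L(\emptyset)>0$. If $p_i=0$, then row and column $i$ of $K$ vanish by Lemma~\ref{lem:basic}(i), and so do those of $L=K(I-K)^{-1}$. We delete such items. The \emph{padded kernel} is
\begin{equation}\label{eq:pad}
H=(I-P)^{-1/2}(L+P)(I-P)^{-1/2}.
\end{equation}
It satisfies $w^\top Hw\ge\sum_jp_jw_j^2$ for all $w$. From $I+H=(I-P)^{-1/2}(I+L)(I-P)^{-1/2}$ we get $G_1=P+(I-P)^{1/2}K(I-P)^{1/2}$. Hence
\begin{equation}\label{eq:G1}
(G_1)_{ii}\le2p_i,\qquad |(G_1)_{ij}|\le|K_{ij}|\quad(i\ne j).
\end{equation}

\begin{prop}\label{prop:pad}
Let $H$ be the padded kernel. Draw $S\sim\Prob_H$, and then draw $Y\subseteq S$ from the NDPP on $S$ with kernel $P_S^{-1/2}L_SP_S^{-1/2}$. Then $Y\sim\Prob_L$.
\end{prop}

The proof is in Appendix~\ref{app:pad}.

\subsection{Bounding the Birth Rates}

The next theorem is the key step. After padding, the rate of an item is at most a baseline plus one term for each item already present. These terms depend neither on the clock nor on the rest of $T$.

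\begin{theorem}\label{thm:rates}
Let $T$ be feasible and let $0<u\le9/8$.
\begin{enumerate}
\item[(i)] If $H$ is the padded kernel, then $\displaystyle r_i(T,u)\le\frac{5p_i}{u}+\sum_{j\in T}\frac{K_{ij}^2}{p_j}$.
\item[(ii)] If $H=L=ZXZ^\top$ with $Z^\top Z=I$, then $r_i(T,u)\le\|z_i\|^2/u$, where $z_i$ is row $i$ of $Z$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch}: Let $x$ be column $i$ of the Schur complement of $uG_u$ with respect to $T$, so that $x_i=u\,r_i(T,u)$. Positivity of $H$ shows that $x_i$ dominates $\|x\|^2$. With padding, it also dominates a weighted sum of squares of the coefficients used to eliminate $T$. A resolvent identity expresses $x_i$ linearly in these same quantities, with coefficients from row $i$ of $G_1$. The Cauchy--Schwarz inequality then bounds $x_i$ in terms of its own square root. The full proof is in Appendix~\ref{app:rates}.
\medskip

Both bounds have the form
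\begin{equation}\label{eq:b}
r_i(T,u)\le b_i(T,u):=\frac{\alpha_i}{u}+\sum_{j\in T}\Gamma_{ij},\qquad \Gamma_{ij}\ge0,\quad\sum_i\Gamma_{ij}\le1.
\end{equation}
In case (i), $\alpha_i=5p_i$ and $\Gamma_{ij}=K_{ij}^2/p_j$, and the column sums are bounded by Lemma~\ref{lem:basic}(i). In case (ii), $\alpha_i=\|z_i\|^2$ and $\Gamma=0$.

\subsection{Thinning in Batches}\label{sec:thin}

We split the clock range into the $J$ \emph{stages} $[v/2,v]$, for $v=1+\eps,(1+\eps)/2,\dots,2\eps$. In each stage we build a list $\Cc$ of items, with repetitions allowed. It starts as a copy of the current set $T$. While $u$ decreases from $v$ to $v/2$, item $i$ is appended at rate $b_i(\Cc,u)$, where the sum in \eqref{eq:b} counts multiplicity. We call the appended entries \emph{candidates}. Algorithm~\ref{alg} accepts each candidate with the probability that corrects its rate to $r_i(T,u)$.

\begin{algorithm}[t]
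\caption{Branching-based NDPP sampling}\label{alg}
\begin{algorithmic}[1]
\Procedure{SampleProposal}{}
\State $T\gets\emptyset$
\For{$v=1+\eps,\ (1+\eps)/2,\ \dots,\ 2\eps$}
\State generate the whole list $\Cc$ for the stage $[v/2,v]$, starting from $T$
\For{each candidate in order of arrival, with item $i$, clock value $u$ and arrival rate $b$}
\State $\xi\gets\mathrm{uniform}(0,1)$
\If{$\xi b<r_i(T,u)$} $T\gets T+i$ \label{ln:test}
\EndIf
\EndFor
\EndFor
\State \Return $T$
\EndProcedure
\Procedure{SampleNDPP}{}
\Repeat
\State $S\gets\textsc{SampleProposal}()$
\Until{$\mathrm{uniform}(0,1)<\det(H_S)/f_S(\eps)$}
\If{$H$ is the padded kernel} \Return a sample from the NDPP with kernel $P_S^{-1/2}L_SP_S^{-1/2}$
\EndIf
\State \Return $S$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Rejected candidates remain in $\Cc$, so the whole list can be generated before any decision is made. However, each test in line~\ref{ln:test} involves a different matrix $G_u$, and a fresh inversion for each would cost an extra factor of $k$. Instead we put $u=v(1-s)$ and run one block elimination over power series in $s$. The following lemma, proved in Appendix~\ref{app:taylor}, controls the truncation error.

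\begin{lemma}\label{lem:taylor}
For feasible $T$, $v>0$ and $0\le s<1$, we have $r_i(T,v(1-s))=\sum_{a\ge0}c_as^a$, where $|c_a|\le c_0=r_i(T,v)$ for all $a$.
\end{lemma}

Within a stage $s\le1/2$, so logarithmically many terms usually decide every test. When they do not, we repeat the computation with more terms and the same random numbers. Truncation therefore affects the runtime but not the output.

\subsection{Overall Runtime}

\begin{theorem}[Main theorem]\label{thm:main}
Let $L$ be any PSD kernel, not necessarily symmetric. After one-time preprocessing, Algorithm~\ref{alg} returns independent exact samples from $\Prob_L$. It can be implemented with each of the following guarantees.
\begin{enumerate}
\item[(a)] For $L$ of any rank: expected time $O(k^\omega\log^2k)$ per sample, with preprocessing time $\Ot(M^\omega)$ and memory $\Ot(M^2)$.
\item[(b)] For low-rank $L$: expected time $O(d(1+\nu)^2)$ per sample, which is $O(kd^2)$, with preprocessing time $\Ot(Md^2)$ and memory $\Ot(Md)$.
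\item[(c)] For low-rank $L$: expected time $O(d^\omega\log^2d)$ per sample, with preprocessing time $O(Md^2)$ and memory $O(Md)$.
\end{enumerate}
The implied constants do not depend on $L$.
\end{theorem}

\noindent\emph{Proof sketch}: In (a), the list is a branching process with $O(k)$ expected founders, in which each entry reproduces at rate at most $1$ for at most unit time. Each of the $O(\log k)$ stages is thus an elimination on a matrix of order $O(k)$ whose entries are series with $O(\log k)$ terms. Parts (b) and (c) replace the lookup tables of (a) by low-rank computations. The full proof is in Appendix~\ref{app:main}.
\medskip

The quadratic memory in (a) reflects the amount of information in a general kernel. Let $L$ be $1/M$ times the skew-symmetric adjacency matrix of an oriented graph. Then $\E|Y|\le\|L\|_F^2\le1$, and the two-element sets in the support are exactly the edges. So the data of an exact sampler must distinguish $2^{\binom M2}$ graphs.

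Part (b) can be compared directly with \citet{han22a}. Their construction writes $L=FOF^\top$, where $O$ is orthogonal (a direct sum of an identity matrix and quarter-turn rotations), and proposes from $\widehat L=FF^\top$.

\begin{prop}\label{prop:nu}
Let $L=FOF^\top$ be PSD with $O$ orthogonal, and let $\hat k$ be the expected sample size of the DPP with kernel $FF^\top$. Then $\nu\le4\hat k$.
\end{prop}

The proof is in Appendix~\ref{app:nu}. A complete sample in (b) therefore costs $O(d(1+\hat k)^2)$. One round of their sampler tosses $d$ coins and, for its acceptance test, forms $\widehat L_Y$ from the factors (a cost not listed in Table~\ref{tab}). With schoolbook multiplication this already takes expected time $\Omega(d(1+\hat k)^2)$. Restricting our algorithm to schoolbook multiplication costs at most an extra factor $O(\log^2k)$ in (b).

\section{Fixed-size Sampling}\label{sec:fixed}

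In this section $k\ge2$ is a prescribed integer, and the $k$-NDPP is $\Prob_L$ conditioned on $|Y|=k$. For symmetric kernels, one can rescale $L$ so that size $k$ is likely and reject all other sizes \citep{dcv19}. This can fail for NDPPs. If $L$ is nearly skew-symmetric, then odd sizes can be rare at every scale. We repair this by modifying the singular values of $I-2K$.

\begin{theorem}\label{thm:fixed}
Let $L$ be PSD with $\Prob_L(|Y|=k)>0$. The $k$-NDPP can be sampled exactly in expected time $O(k^{\omega+1/2}\log^2k)$ after $O(M^3)$ preprocessing. For low-rank $L$, it can be sampled exactly in expected time $O(\sqrt k\,\min\{kd^2,d^\omega\log^2d\})$ after $\Ot(Md^2)$ preprocessing.
\end{theorem}

\noindent\emph{Proof sketch}: Given the parity of $|Y|$, the variable $\lfloor|Y|/2\rfloor$ is a sum of independent Bernoulli variables. Rescaling therefore gives size $k$ probability $\Omega(k^{-1/2})$ within its parity class. Next, the NDPP is a mixture of processes of fixed parity, indexed by independent coin flips. Increasing the odds of these flips yields another NDPP, from which the desired parity class can be sampled with $O(1)$ rejections. See Appendix~\ref{app:fixed}.

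\section{Conclusion}

After preprocessing, an exact sample from any NDPP with a PSD kernel costs about as much as one determinant of the size of the sample. No orthogonality constraint or regularization is needed to control rejections. Our results are theoretical and assume exact arithmetic; we have not studied numerical stability or run experiments. Two gaps remain. The fixed-size bound exceeds the approximate symmetric bound of \citet{alv22} by a factor of $\sqrt k$. Also, our samplers with nearly linear preprocessing still depend on the rank.

\appendix

\section{Block Elimination with Adaptive Pivots}

Let $R_m=\R[s]/(s^m)$ and $A\in R_m^{n\times n}$. An \emph{adaptive elimination} visits $a=1,\dots,n$ in order. At index $a$ it reads the current entry $A_{aa}$, chooses $\theta_a\in R_m$ in $O(m^2)$ time, and replaces $A_{ij}$ by $A_{ij}-A_{ia}\theta_aA_{aj}$ for all $i,j>a$. The choice $\theta_a=A_{aa}^{-1}$ takes a Schur complement, and $\theta_a=0$ skips the index.

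One example, with $m=1$, is the sampler of \citet[Algorithm~1 and Theorem~2]{poulson20}. Start from a marginal kernel, symmetric or not, and include $a$ with probability $A_{aa}$. Use $\theta_a=1/A_{aa}$ after an inclusion and $\theta_a=1/(A_{aa}-1)$ otherwise. The included items form an exact sample. The usual recursive blocking applies to every adaptive elimination.

\begin{lemma}\label{lem:elim}
All the choices in an adaptive elimination can be made in total time $O(mn^\omega+m^2n^2)$.
\end{lemma}

\begin{proof}
We claim that processing a block $B$ of consecutive indices subtracts $A_{i,B}\Theta A_{B,j}$ from each later entry $A_{ij}$. Here $A$ denotes the matrix when $B$ is reached, and $\Theta$ depends only on $A_B$ and the choices made in $B$. For a single index, $\Theta=\theta_a$.

Otherwise, split $B$ into halves $1$ and $2$. Recurse on $A_{11}$ to obtain $\Theta_1$, and then on $A_{22}-A_{21}\Theta_1A_{12}$ to obtain $\Theta_2$. The total subtracted from $A_{ij}$ is
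\[
A_{i1}\Theta_1A_{1j}+(A_{i2}-A_{i1}\Theta_1A_{12})\,\Theta_2\,(A_{2j}-A_{21}\Theta_1A_{1j}).
\]
So the claim holds with
\[
\Theta=\begin{bmatrix}\Theta_1&0\\0&0\end{bmatrix}+\begin{bmatrix}-\Theta_1A_{12}\\I\end{bmatrix}\Theta_2\begin{bmatrix}-A_{21}\Theta_1&I\end{bmatrix}.
\]
A call of size $n$ makes two calls of half the size and $O(1)$ matrix products over $R_m$. Each product costs $O(mn^\omega+m^2n^2)$, by evaluation and interpolation at $2m-1$ points. These costs sum geometrically over the levels of the recursion.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

For $y\in\R^M$ let $w=(I+L)^{-1}y$. Then $Ky=Lw$ and $y=w+Ky$, so
\[
y^\top Ky=w^\top Lw+\|Ky\|^2\ge\|Ky\|^2.
\]
Thus $K$ is PSD and $\|Ky\|\le\|y\|$. Also $\|y-2Ky\|^2=\|y\|^2-4y^\top Ky+4\|Ky\|^2\le\|y\|^2$. Taking $y$ to be a coordinate vector bounds the column sums of squares. The same argument for $L^\top$, whose marginal kernel is $K^\top$, bounds the row sums. This proves (i).

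Part (ii) is trivial for $a=1$. For $a\ge2$, the entry $(K^a)_{ii}$ is row $i$ of $K$, times $K^{a-2}$, times column $i$ of $K$. By (i) its absolute value is at most $\sqrt{K_{ii}}\cdot1\cdot\sqrt{K_{ii}}$.

Summing the $2$-by-$2$ principal minors of $K$ gives $\E[|Y|(|Y|-1)]=(\tr K)^2-\tr(K^2)$. Hence $\mathrm{Var}|Y|=\tr K-\tr(K^2)\le2\tr K$. For $0\le z<1$, part (ii) gives
\begin{equation}\label{eq:mgf}
\E(1+z)^{|Y|}=\sum_Tz^{|T|}\det(K_T)=\det(I+zK)=\exp\Big(\sum_{a\ge1}\frac{(-1)^{a-1}z^a\tr(K^a)}a\Big)\le(1-z)^{-\tr K}.
\end{equation}
With $z=1/2$, Markov's inequality yields $\Prob(|Y|\ge2\tr K+t)\le(2/3)^t$ for $t\ge0$. The fourth moment bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:rej}}\label{app:rej}

The coefficients of $f_T$ are nonnegative, so $\det(H_T)=f_T(0)\le f_T(\eps)$. By \eqref{eq:f} this is the first claim. Since $I+G_\eps=(I+(1+\eps)H)(I+\eps H)^{-1}$, we have
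\begin{equation}\label{eq:prop}
\Prob_{G_\eps}(T)=\frac{f_T(\eps)}{\det(I+(1+\eps)H)}=\frac{f_T(\eps)}{f_\emptyset(1+\eps)}.
\end{equation}
A round therefore proposes and accepts $T$ with probability $\det(H_T)/\det(I+(1+\eps)H)$. So the accepted set has law $\Prob_H$, and the number of rounds is geometric with mean
\[
\frac{\det(I+(1+\eps)H)}{\det(I+H)}=\det(I+\eps G_1).
\]
Now apply \eqref{eq:mgf} to the marginal kernel $G_1$. \qed

\subsection{Proof of Proposition~\ref{prop:birth}}\label{app:birth}

For $t\in[0,1]$ let $u=1+\eps-t$ and $\pi_t(T)=t^{|T|}f_T(u)/f_\emptyset(1+\eps)$. Then $\pi_0$ is the point mass at $\emptyset$. Differentiating the sum in \eqref{eq:f} gives $f_T'=\sum_{i\notin T}f_{T+i}$. For feasible $T$ it follows that
\begin{align*}
\frac{d}{dt}\pi_t(T)&=\frac{|T|\,t^{|T|-1}f_T(u)-t^{|T|}\sum_{i\notin T}f_{T+i}(u)}{f_\emptyset(1+\eps)}\\
&=\sum_{j\in T}\pi_t(T-j)\,r_j(T-j,u)-\pi_t(T)\sum_{i\notin T}r_i(T,u).
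\end{align*}
This is the forward equation of the birth process, which never leaves the feasible sets. It is a finite linear system with continuous coefficients, so its solution is unique. Finally, $\pi_1=\Prob_{G_\eps}$ by \eqref{eq:prop}. \qed

\subsection{Proof of Proposition~\ref{prop:pad}}\label{app:pad}

By \eqref{eq:pad} and the formula for $I+H$,
\[
\Prob_H(S)=\frac{\det(L_S+P_S)\prod_{i\notin S}(1-p_i)}{\det(I+L)}.
\]
The kernel used in the second step is PSD, and
\[
\Prob(Y\mid S)=\frac{\det(L_Y)\prod_{i\in S\setminus Y}p_i}{\det(L_S+P_S)}.
\]
The joint probability is thus $\Prob_L(Y)\prod_{i\in S\setminus Y}p_i\prod_{i\notin S}(1-p_i)$. Its sum over $S\supseteq Y$ is $\Prob_L(Y)$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

We may assume $i\notin T$. Define $y\in\R^M$ by $y_i=1$, $y_T=-((G_u)_T)^{-1}(G_u)_{T,i}$, and $y_j=0$ elsewhere. Put
\[
w=(I+uH)^{-1}y,\qquad x=uG_uy=uHw,
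\]
so that $y=w+x$. The choice of $y$ gives $x_T=0$ and, by \eqref{eq:r}, $x_i=u\,r_i(T,u)$. Hence $w_T=y_T$ and
\begin{equation}\label{eq:energy}
x_i=y^\top x=\|x\|^2+u\,w^\top Hw.
\end{equation}

\emph{Part (i).} Since $w^\top Hw\ge\sum_jp_jw_j^2$, equation \eqref{eq:energy} gives
\begin{equation}\label{eq:energy2}
\|x\|^2+u\sum_{j\in T}p_jy_j^2\le x_i.
\end{equation}
The identity $H=G_1(I+H)$ gives $x=G_1(uw+x)=G_1(uy+(1-u)x)$. Write $g_j=(G_1)_{ij}$. Coordinate $i$ of this equation reads
\[
x_i=ug_i+u\sum_{j\in T}g_jy_j+(1-u)\sum_{j\in[M]}g_jx_j.
\]
Apply the Cauchy--Schwarz inequality to the two sums together. Use \eqref{eq:energy2}, and use $\sum_jg_j^2\le g_i$, which is Lemma~\ref{lem:basic}(i) for the marginal kernel $G_1$. We obtain
\[
x_i\le ug_i+\sqrt{x_i\,\zeta}\le ug_i+\frac{x_i+\zeta}2,\qquad\text{where}\quad\zeta=u\sum_{j\in T}\frac{g_j^2}{p_j}+(1-u)^2g_i.
\]
Therefore
\[
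x_i\le2ug_i+\zeta=(1+u^2)\,g_i+u\sum_{j\in T}\frac{g_j^2}{p_j}.
\]
By \eqref{eq:G1}, $g_i\le2p_i$ and $g_j^2\le K_{ij}^2$ for $j\in T$. Also $2(1+u^2)\le5$ for $u\le9/8$. Dividing by $u$ proves (i).

\emph{Part (ii).} The vector $x=uLw$ lies in the column space of $Z$, so $x=ZZ^\top x$. By \eqref{eq:energy}, $x_i\le\|z_i\|\,\|x\|\le\|z_i\|\sqrt{x_i}$. Hence $x_i\le\|z_i\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}

The case $i\in T$ is trivial, so let $i\notin T$. Suppose first that $w^\top Hw>0$ for all $w\ne0$. This property implies invertibility, and it passes to inverses and to principal submatrices. Hence $N=((H^{-1})_{[M]\setminus T})^{-1}$ exists and is PSD.

We have $G_u^{-1}=H^{-1}+uI$. The inverse of a Schur complement is the complementary principal block of the inverse. So the Schur complement of $(G_u)_T$ in $G_u$ is $(N^{-1}+uI)^{-1}=N(I+uN)^{-1}$. Let $Q=vN(I+vN)^{-1}$, the marginal kernel of $vN$. At $u=v(1-s)$,
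\[
N(I+uN)^{-1}=v^{-1}Q(I-sQ)^{-1}=v^{-1}\sum_{a\ge0}s^aQ^{a+1}.
\]
Thus $c_a=(Q^{a+1})_{ii}/v$, and $|c_a|\le c_0$ by Lemma~\ref{lem:basic}(ii).

For general PSD $H$, apply this to $H+\eta I$ and let $\eta\downarrow0$. The coefficients of $f_T$ and $f_{T+i}$ are continuous in $\eta$, and the limiting $f_T$ is positive on $(0,\infty)$. So the rates and their Taylor coefficients converge. The bounds $|c_a|\le c_0$ pass to the limit, and the series identity does so by dominated convergence. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For (a) and (b) we use the padded kernel and Theorem~\ref{thm:rates}(i). For (c) we use $H=L$ and Theorem~\ref{thm:rates}(ii). In every case $\tr G_1\le2k$, and \eqref{eq:b} holds on the whole clock range. Let $\Lambda=2+\sum_i\alpha_i$. Then $\Lambda=O(k)$ in (a) and (b), and $\Lambda=d+2$ in (c).

\medskip\noindent\textbf{Step 1: Generating the list.}
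Fix a stage $[v/2,v]$, whose length is at most $1$, and let $T_0$ be the set at its start. By superposition of Poisson processes, $\Cc$ can be generated as follows. \emph{Immigrants} with item $i$ arrive at rate $\alpha_i/u$. Each entry with item $j$, from its arrival until the end of the stage, independently produces \emph{children} with item $i$ at rate $\Gamma_{ij}$. We generate the entries one generation at a time and then sort them by arrival.

Given $T_0$, the number of immigrants plus the number of children of the initial entries is Poisson with mean at most $\Lambda\ln2+|T_0|$. Each of these starts a family in which every member reproduces at total rate at most $1$. The family sizes are therefore dominated by independent copies of a rate-one Yule process at time $1$, which is geometric with mean $e$. So $\Cc$ is finite almost surely, and $n=|\Cc|+2$ satisfies
\begin{equation}\label{eq:condmom}
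\E[n^4\mid T_0]=O((\Lambda+|T_0|)^4).
\end{equation}

\noindent\textbf{Step 2: Correctness and list size.}
View the list and the accepted set as evolving together with the clock. Every element of $T$ occurs in $\Cc$, so $r_i(T,u)\le b_i(\Cc,u)$ by \eqref{eq:b}. Item $i$ arrives at rate $b_i(\Cc,u)$ and is accepted with probability $r_i(T,u)/b_i(\Cc,u)$. Thus $T$ jumps to $T+i$ at rate $r_i(T,u)$, whatever the list is. By Proposition~\ref{prop:birth}, \textsc{SampleProposal} has law $\Prob_{G_\eps}$. By Theorem~\ref{thm:rej} and Proposition~\ref{prop:pad}, Algorithm~\ref{alg} has law $\Prob_L$. Its rounds are independent and identically distributed, and their number has mean at most $2$. By Wald's identity, it suffices to bound the expected costs of one round and of the final downsampling.

The set $T_0$ is contained in the final proposal, whose marginal kernel is $G_\eps(I+G_\eps)^{-1}=G_{1+\eps}$. Hence
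\begin{equation}\label{eq:marg}
\Prob(i\in T_0)\le(G_{1+\eps})_{ii}=r_i(\emptyset,1+\eps)\le\alpha_i.
\end{equation}
In particular $\tr G_{1+\eps}\le\Lambda$. Lemma~\ref{lem:basic}(iii) and \eqref{eq:condmom} now give $\E n^4=O(\Lambda^4)$. For $0\le c\le3$ we have $n^c\log n\le\Lambda^c\log\Lambda\cdot O(1+(n/\Lambda)^4)$, so
\begin{equation}\label{eq:mom}
\E[n^c\log n]=O(\Lambda^c\log\Lambda).
\end{equation}

\noindent\textbf{Step 3: Making the decisions of a stage.}
Condition on the list, including its arrival times, and draw all the marks $\xi$ once. For a matrix $A$, let $A_\Cc$ have its rows and columns indexed by the entries of $\Cc$, with repetitions. We have
\[
G_{v(1-s)}=G_v(I-svG_v)^{-1}=\sum_{a\ge0}s^av^aG_v^{a+1}.
\]
A \emph{pass of precision $m$} forms $(G_{v(1-s)})_\Cc$ modulo $s^m$ from $(G_v)_\Cc,\dots,(G_v^m)_\Cc$, and runs an adaptive elimination on it. It takes a Schur complement at each initial entry and at each accepted candidate, and it skips the rejected candidates.

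Suppose that all decisions so far agree with line~\ref{ln:test}. The accepted set $T$ is then feasible, as are its subsets. So all pivots used so far have positive constant terms and are invertible in $R_m$. By \eqref{eq:r}, the current diagonal entry of the next candidate $(i,u,b)$ is the series of $r_i(T,v(1-s))$ modulo $s^m$. Let $\tilde r$ be its value at $s=1-u/v\le1/2$. Since $r_i(T,v)\le b_i(T,v)\le b$, Lemma~\ref{lem:taylor} gives
\[
|\tilde r-r_i(T,u)|\le2^{1-m}b.
\]
The pass accepts if $\xi b<\tilde r-2^{1-m}b$, rejects if $\xi b>\tilde r+2^{1-m}b$, and aborts otherwise. By induction, every decision it makes agrees with line~\ref{ln:test}.

If the pass aborts, then some candidate in the exact run has $|\xi-r_i(T,u)/b|\le2^{2-m}$. In the exact run, $r_i(T,u)/b$ is determined by the list and the earlier marks. So the pass aborts with probability at most $n2^{3-m}$.

We run passes of precision $m_0,m_0+1,\dots$ with the same marks until one finishes, where $m_0=\lceil\log_2n\rceil+3$. For every $m\ge m_0$,
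\begin{equation}\label{eq:pass}
\Prob(\text{pass $m$ is run}\mid\Cc)\le n2^{4-m}\le2^{1+m_0-m}.
\end{equation}
For $m=m_0$ this holds because $n2^{4-m_0}\ge1$. By Lemma~\ref{lem:elim} and $\omega>2$, the expected elimination cost given $\Cc$ is $O(n^\omega\log n)$. By \eqref{eq:mom}, the expected elimination cost of all $J$ stages is $O(\Lambda^\omega\log\Lambda\log k)$.

The rejection test needs the determinants of $H_S$ and $(G_\eps)_S$, together with the precomputed number $\det(I+\eps H)$. Downsampling needs $L_S$, one inversion to obtain a marginal kernel, and Lemma~\ref{lem:elim} with $m=1$. Given these submatrices, both take $O(|S|^\omega)$ time, which has mean $O(\Lambda^\omega)$ by Lemma~\ref{lem:basic}(iii). It remains to supply the entries of the list and the submatrices.

\medskip\noindent\textbf{Step 4: Implementation (a).}
Let $m_*=\lceil4\log_2(2M)\rceil$. Store $L$, $K$, $H$ and $G_\eps$, the powers $G_v,\dots,G_v^{m_*}$ for each stage, and alias tables and totals for $\alpha$ and for each column of $\Gamma$. This takes $\Ot(M^\omega)$ time and $\Ot(M^2)$ memory.

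The list and all its arrival rates can then be produced in $O(n^2)$ time. A pass with $m\le m_*$ reads its input in $O(mn^2)$ time. A pass with $m>m_*$ also computes the missing powers, in $O(mM^3)$ time. By \eqref{eq:pass}, the expected extra cost given $\Cc$ is
\begin{equation}\label{eq:over}
\sum_{m>m_*}n2^{4-m}\,O(mM^3)=O(n\,m_*2^{-m_*}M^3)=O(n).
\end{equation}
The total expected time is therefore $O(k^\omega\log^2k)$.

\medskip\noindent\textbf{Step 5: Implementation (b).}
The padded kernel is a diagonal matrix plus a factored matrix of rank at most $d$. The Woodbury identity therefore gives $G_v=\Delta+AB^\top$ in $O(Md^2)$ time, with $\Delta$ diagonal and $A,B\in\R^{M\times d}$. The same holds for $G_\eps$, and the matrix determinant lemma gives $\det(I+\eps H)$ at the same cost.

For each stage, store $\Delta$, $B$, and $G_v^aA$ for $0\le a<m_*$. Each of these products is obtained from the previous one in $O(Md^2)$ time. The totals are $\Ot(Md^2)$ time and $\Ot(Md)$ memory. From $G_v^{a+1}=G_v^a\Delta+(G_v^aA)B^\top$, we obtain $(G_v^{a+1})_\Cc$ from $(G_v^a)_\Cc$ by a column scaling and one $n\times d\times n$ product. This costs $O(n^\omega+dn^{\omega-1})$. Passes beyond $m_*$ are covered by \eqref{eq:over}. The required submatrices of $K$, $L$, $H$ and $G_\eps$ also take one such product each. By \eqref{eq:mom} and \eqref{eq:pass}, all this work and the work in Step~3 have expected cost
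\[
O((k^\omega+dk^{\omega-1})\log^2k)=O(dk^2)=O(d(1+\nu)^2).
\]
Here we used $\omega<3$, $k\le d$ and $k\le\nu+2$.

Immigrants come from an alias table for $\alpha$. To generate children, take a singular value decomposition of the $d$-by-$d$ core of $K$ and write $K=\Phi\Psi^\top$, where $\Phi,\Psi\in\R^{M\times d}$ and $\|\Phi\|_F^2=\|\Psi\|_F^2=\nu$. Their rows satisfy $K_{ij}^2\le\|\phi_i\|^2\|\psi_j\|^2$. An entry with item $j$ makes \emph{trials} at rate $\nu\|\psi_j\|^2/p_j$. A trial draws $i$ with probability $\|\phi_i\|^2/\nu$ from an alias table, and keeps it with probability $K_{ij}^2/(\|\phi_i\|^2\|\psi_j\|^2)$. Children with item $i$ then appear at the correct rate $K_{ij}^2/p_j$, and each trial costs $O(d)$.

We now count the trials. By \eqref{eq:marg}, the expected number of initial entries and immigrants with item $j$ in a stage is at most $(1+\ln2)\alpha_j\le10p_j$. Lemma~\ref{lem:basic}(i) gives $(\Gamma p)_i=\sum_jK_{ij}^2\le p_i$. A descendant in generation $a$ requires $a$ ordered birth times within an interval of length at most $1$. So the expected number of such descendants with item $j$ is at most $10(\Gamma^ap)_j/a!\le10p_j/a!$. The list thus contains at most $10e\,p_j$ copies of $j$ on average. The lengths of the stages sum to $1$, so the expected number of trials in a round is at most
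\[
\sum_j10e\,p_j\cdot\frac{\nu\|\psi_j\|^2}{p_j}\le10e\,\nu^2.
\]
Their expected cost is $O(d\nu^2)$. Together with $\nu^2\le kd$, this proves (b).

\medskip\noindent\textbf{Step 6: Implementation (c).}
Here $\Gamma=0$, so the list needs only an alias table for $\alpha$. Store this table, $Z$, $X$ and $\det(I+\eps X)$. Since $Z^\top Z=I$, we have $G_v^a=Z\,(X(I+vX)^{-1})^aZ^\top$. A pass of any precision $m$ can therefore form its input in $O(m(n+d)^\omega)$ time, and the submatrices for the rejection test are formed in the same way. By \eqref{eq:mom} and \eqref{eq:pass}, the expected total is $O(d^\omega\log d\log k)=O(d^\omega\log^2d)$. \qed

\subsection{Proof of Proposition~\ref{prop:nu}}\label{app:nu}

Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $FF^\top$, and let $q$ be the number that exceed $1$. Let $\Pi$ be the orthogonal projection onto the span of the other eigenvectors. The matrix $L_0=\Pi L\Pi$ is PSD; call its marginal kernel $K_0$. By Lemma~\ref{lem:basic}(i), $\|I-K_0\|\le(1+\|I-2K_0\|)/2\le1$. Since $K_0=L_0(I-K_0)$,
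\[
\|K_0\|_*\le\|L_0\|_*\le\|\Pi F\|_F^2=\sum_{\lambda_a\le1}\lambda_a.
\]
The difference $L-L_0=(I-\Pi)L+\Pi L(I-\Pi)$ has rank at most $2q$. So does $K-K_0=(I+L_0)^{-1}(L-L_0)(I+L)^{-1}$. Moreover $\|K-K_0\|\le1$, because $I-2K$ and $I-2K_0$ both have norm at most $1$. Hence
\[
\nu\le2q+\sum_{\lambda_a\le1}\lambda_a\le2\sum_a\min\{1,\lambda_a\}\le4\sum_a\frac{\lambda_a}{1+\lambda_a}=4\hat k,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Write $k=2h+\delta$ with $\delta\in\{0,1\}$. Let $\Ac$ be the family of sets whose size has the parity of $k$.

\medskip\noindent\textbf{Step 1: Rescaling.}
Let $\chi(z)=\det(I+zL)=\sum_je_jz^j$, where $e_j=\sum_{|Y|=j}\det(L_Y)$, and let $g(w)=\sum_je_{2j+\delta}w^j$. We show that $g$ is real-rooted by the classical Hermite--Biehler argument.

The eigenvalues $\lambda$ of $L$ are closed under conjugation and satisfy $\mathrm{Re}\,\lambda\ge0$. For $\mathrm{Re}\,z>0$ we have $1+z\lambda\ne0$ and
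\[
|1+z\lambda|^2-|1-z\bar\lambda|^2=4\,\mathrm{Re}\,z\;\mathrm{Re}\,\lambda.
\]
If some eigenvalue has positive real part, this gives $|\chi(-z)|<|\chi(z)|$. Otherwise $\chi(-z)=\chi(z)\ne0$, and $e_k>0$ forces $\delta=0$. In both cases $2z^\delta g(z^2)=\chi(z)+(-1)^\delta\chi(-z)\ne0$. So all roots of $g$ lie in $(-\infty,0]$.

The coefficients of $g$ are therefore log-concave with no internal zeros. Choose a real $\tau>0$ with $e_{k-2}/e_k\le\tau^2\le e_k/e_{k+2}$, where the upper bound is infinite if $e_{k+2}=0$. Replace $L$ by $\tau L$, which does not change the $k$-NDPP. By real-rootedness, the law of $(|Y|-\delta)/2$ given $\Ac$ is that of a sum of independent Bernoulli variables. By the choice of $\tau$, $h$ is a mode of this law.

Every mode of such a sum is within $1$ of its mean \citep{dar64}. So the mean, and hence the variance, is at most $h+1$. By Chebyshev's inequality, some $O(\sqrt k)$ values carry at least $3/4$ of the mass. Since $h$ is a mode,
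\begin{equation}\label{eq:mode}
\Prob_L(|Y|=k\mid\Ac)=\Omega(k^{-1/2}),\qquad\E_L[\,|Y|\mid\Ac\,]\le k+2.
\end{equation}

\noindent\textbf{Step 2: A mixture by parity.}
We parametrize NDPPs by contractions, as in \citet{poinas24}. The mixture below is modeled on the normal form of fermionic Gaussian states \citep{bravyi05}.

Let $\Sigma_Y$ be the diagonal matrix with entries $-1$ on $Y$ and $+1$ elsewhere. For $W\in\R^{M\times M}$ define
\[
\mu_W(Y)=\det\big(\tfrac12(I+\Sigma_YW)\big).
\]
Suppose $\|W\|\le1$ and $I+W$ is invertible. Then $L_W=(I-W)(I+W)^{-1}$ is PSD, because $x=(I+W)y$ gives $x^\top L_Wx=\|y\|^2-\|Wy\|^2$. The matrix $\frac12(I+\Sigma_YW)(I+L_W)$ agrees with $L_W$ in the rows indexed by $Y$, and with $I$ in the other rows. Hence $\mu_W=\Prob_{L_W}$. By continuity, $\mu_W$ is a probability distribution whenever $\|W\|\le1$. Multilinearity in the rows gives $\sum_Y(-1)^{|Y|}\mu_W(Y)=\det W$. So if $W$ is orthogonal, every set in the support of $\mu_W$ satisfies $(-1)^{|Y|}=\det W$.

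Now take $W=I-2K$. Then $\|W\|\le1$ and $L_W=L$. Write a singular value decomposition as
\[
W=O_1\diag(c_1,\dots,c_M)O_2^\top,\qquad c_a=\frac{1-\rho_a}{1+\rho_a},\quad\rho_a\in[0,1].
\]
Each $c_a$ multiplies a rank-one matrix, so $\mu_W(Y)$ is affine in each $c_a$. Also $c_a$ is the average of $+1$ and $-1$ with weights proportional to $1$ and $\rho_a$. Therefore
\begin{equation}\label{eq:mix}
\Prob_L=\frac1{\prod_a(1+\rho_a)}\sum_{F\subseteq[M]}\Big(\prod_{a\in F}\rho_a\Big)\,\mu_{O_1\Sigma_FO_2^\top}.
\end{equation}
Each component is supported on one parity class, determined by the parity of $|F|$. The components with $|F|$ even have total weight $(1+\prod_ac_a)/2$, and those with $|F|$ odd have total weight $(1-\prod_ac_a)/2$.

\medskip\noindent\textbf{Step 3: Making the parity likely.}
We construct a PSD kernel $L'$ and a number $\beta>0$ such that
\begin{equation}\label{eq:par}
\beta\,\Prob_L(Y)\le\Prob_{L'}(Y)\ \text{ for all }Y\in\Ac,\qquad\beta\,\Prob_L(\Ac)\ge0.3.
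\end{equation}
If $\Ac$ corresponds to even $|F|$, then $\Prob_L(\Ac)\ge1/2$. If $\sum_a\rho_a\ge1$, then $\prod_ac_a\le e^{-1}$, so $\Prob_L(\Ac)\ge0.3$. In these cases take $L'=L$ and $\beta=1$.

Otherwise $\Ac$ corresponds to odd $|F|$ and $0<\sum_a\rho_a<1$. The sum is positive because $\Prob_L(\Ac)>0$. Put $\gamma=1/\sum_a\rho_a>1$ and $\rho_a'=\gamma\rho_a\in[0,1]$. Define $W'$ in the same way as $W$, with $\rho'$ in place of $\rho$.

If $W'y=-y$, then $\|W'y\|=\|y\|$, so $O_2^\top y$ is supported on $\{a:\rho_a=0\}$. Then $Wy=W'y=-y$, which forces $y=0$. Thus $L'=L_{W'}$ is defined and PSD. Let
\[
\beta=\gamma\prod_a\frac{1+\rho_a}{1+\rho_a'}.
\]
Compare \eqref{eq:mix} for $L$ and for $L'$. On $\Ac$ only odd $|F|$ contribute, and for these $\gamma\le\gamma^{|F|}$. This gives the first inequality in \eqref{eq:par}. Keeping only the terms with $|F|=1$ gives $\beta\,\Prob_L(\Ac)\ge1/\prod_a(1+\rho_a')\ge e^{-1}$, which proves the second.

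\medskip\noindent\textbf{Step 4: The sampler.}
Draw $Y\sim\Prob_{L'}$ using Theorem~\ref{thm:main}. Reject if $|Y|\ne k$, and otherwise accept with probability $\beta\,\Prob_L(Y)/\Prob_{L'}(Y)$. An accepted set has exactly the $k$-NDPP law. By \eqref{eq:mode} and \eqref{eq:par}, each attempt succeeds with probability $\beta\,\Prob_L(|Y|=k)=\Omega(k^{-1/2})$.

Let $k'$ be the expected sample size under $L'$. By \eqref{eq:mode}, Markov's inequality and \eqref{eq:par}, we have $\Prob_{L'}(|Y|\le2k+4)\ge0.15$. If $k'>2k+4$, then Chebyshev's inequality and Lemma~\ref{lem:basic}(iii) give $0.15\le2k'/(k'-2k-4)^2$. Hence $k'=O(k)$. The acceptance test forms two $k$-by-$k$ submatrices and takes their determinants, which is within the time bounds claimed for one attempt.

Computing $\tau$, $L'$, $\beta$ and the normalizers takes $O(M^3)$ time. For low-rank $L$, the matrix $W$ preserves the column space of $Z$ and is the identity on its orthogonal complement. All the decompositions can then be carried out on $d$-by-$d$ matrices, and $L'=ZX'Z^\top$ for some $X'$. Multiplying the bounds of Theorem~\ref{thm:main} by the $O(\sqrt k)$ expected attempts completes the proof. \qed

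\end{document}
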